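# Tight Lower Bound for Deterministic Two-Disjoint-Set Algorithms without Augmentation for Non-monotone Submodular Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of building disjoint candidate sets for the non-monotone Submodular Maximization under Knapsack (SMK) problem. Pham's EDL algorithm uses this technique to reach a factor of $5+\epsilon$. We consider all deterministic algorithms that grow disjoint feasible sets by irrevocable insertions, query single-element gains with respect to these sets, and return one of the sets or a singleton. With two sets, no such algorithm has a factor below $5$. This holds for every selection rule and any number of queries, even if the optimal value is known within a factor of $2$. Hence EDL, with the best singleton as a candidate, is optimal in this class. With arbitrarily many sets, the factor is at least $13/3$. If the returned set may also be augmented by one element, the factor is at least $4$, which is tight for unit costs.

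## 1 Introduction

An instance of Submodular Maximization under a Knapsack (SMK) constraint consists of a ground set $V$ of $n$ elements with positive costs, a budget $B$, and a non-negative submodular function $f$ that need not be monotone. The goal is a set of cost at most $B$ and maximum value. The problem models weighted cuts, data summarization and revenue maximization, where large inputs call for simple algorithms with few queries.

A standard deterministic way to handle non-monotonicity is to grow two disjoint sets $X$ and $Y$. They cannot both destroy the value of an optimal solution $O$, because $f(O)\le f(O\cup X)+f(O\cup Y)$. Pham *et al.* [14] obtained a factor of $6+\epsilon$ in linear query complexity in this way. The EDL algorithm of Pham [13] lowered it to $5+\epsilon$. EDL estimates the optimal value and then builds $X$ and $Y$ in one run of threshold greedy, with no augmentation phase. Pham asked whether the factor can be reduced further.

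Liu and Zhang [12] recently reached $4+\epsilon$, but they added restarts, augmentation and a subroutine for unconstrained maximization. The original technique also leaves much freedom. One could change the thresholds, treat the sets asymmetrically, reserve room for an expensive element, sharpen the estimate, or use more sets. This leads to our question: *How small a factor can be obtained by building disjoint sets, if the rule for building them is arbitrary?*

**Our contributions.** We define *disjoint-set algorithms*. They are deterministic, insert elements irrevocably into disjoint sets, and query gains of single elements with respect to current or earlier versions of these sets. They return such a version together with at most one more element. An algorithm is *plain* if it keeps its sets feasible and returns a version of one of them or a singleton. Pre-processing is represented by a number $M$ with the promise $M\le \mathsf{opt}\le\gamma M$. Running time, passes and the number of queries are unlimited.

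Table 1 lists our bounds. The first shows that no rule improves the factor of EDL within its class. A better pre-processing step does not help either, since guaranteeing a constant $\gamma<2$ takes exponentially many queries [7]. The second shows that plain algorithms cannot reach the factor $4+\epsilon$ of [12] with any number of sets. The third holds even if the optimal value is known and every set is feasible. These are bounds for the stated classes, not for all value-oracle algorithms.

| Disjoint-set algorithms | Estimate | Lower bound (this work) | Upper bound in the class |
|---|---|---|---|
| Plain, two sets | $\gamma\ge 2$ | **5** | $5+\epsilon$ [13] |
| Plain, any number of sets | $\gamma\ge 4/3$ | $13/3$ | $5+\epsilon$ [13] |
| All, on unit costs | $\gamma\ge 1$ | **4** | $4$ [9] |

*Table 1. Approximation factors of disjoint-set algorithms. Tight bounds are bold. The bound from [13] needs the best singleton as a candidate (Section 4.3).*

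*Paper Organization.* Section 2 discusses earlier work and Section 3 defines the model. Section 4 describes the adversary, proves the lower bounds, and verifies the matching upper bound. Section 5 lists open questions.

## 2 Related Works

*Algorithms for non-monotone SMK.* Continuous methods give a factor below $2.5$ with polynomially many queries [4]. Among combinatorial methods, Kuhnle [11] interlaced two greedy solutions for a cardinality constraint. Han *et al.* [9] proved a factor of $4$ for Twin Greedy under a matroid constraint, and Feldman *et al.* [8] studied several simultaneous disjoint solutions. Sun *et al.* [16] combined Twin Greedy with enumeration to obtain the factor $4$ for SMK. The works [14, 13, 12] achieved linear query complexity.

Both determinism and disjointness matter for our bounds. Under a cardinality constraint, the factor $e$ is attained by one randomly growing set [5], and deterministically by many overlapping sets [3].

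*Lower bounds.* For general algorithms, factors below about $2.09$ require exponentially many queries [15], and this was recently raised to about $2.12$ [1]. These bounds are far from the factors achieved with disjoint sets.

The results closest to ours are the tight examples with factor $4$ for interlaced greedy [11] and Twin Greedy [16]. Each concerns one fixed rule. Their idea is that a few elements of negligible value can reduce the gains of all others, and our *markers* use the same idea. The new ingredient is an adaptive placement of such elements that works against every rule and any number of sets.

Adversary bounds for whole classes of greedy-like algorithms go back to priority algorithms [2]. Huang and Borodin [10] proved a bound of about $2.31$ for adaptive double-sided myopic algorithms, a different class modeled on double greedy. The factor $4$ is also a barrier for online algorithms without preemption [6]. In that model the adversary controls the arrival order, whereas our algorithms may inspect every element at every step.

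## 3 Preliminaries

We write $f(e|S)=f(S\cup\{e\})-f(S)$. The function $f:2^V\to\mathbb R_+$ is submodular if $f(e|S)\ge f(e|S')$ whenever $S\subseteq S'$ and $e\notin S'$. All our functions are normalized, that is, $f(\emptyset)=0$. A non-negative submodular function is subadditive. We put $c(S)=\sum_{e\in S}c(e)$, assume $0<c(e)\le B$, and write $x_+=\max\{x,0\}$.

**Definition 1 (SMK problem).** A set $S\subseteq V$ is *feasible* if $c(S)\le B$. The problem is to maximize $f$ over feasible sets. The optimal value is denoted by $\mathsf{opt}(f)$, or simply $\mathsf{opt}$.

**Definition 2 (Disjoint-set algorithm).** Fix $\gamma\ge1$. A *disjoint-set algorithm with a $\gamma$-estimate* is a deterministic algorithm that receives $V,c,B$ and a number $M$ with $M\le\mathsf{opt}\le\gamma M$. It maintains sets $X_1,X_2,\dots$, all initially empty.

A *prefix* consists of the first $j\ge0$ elements inserted into some $X_i$. A set is *visible* if it equals $P$ or $P\cup\{e\}$ for a prefix $P$ and an element $e\in V$. In each step, the algorithm either

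- queries the value of a visible set, or
- inserts into some $X_i$ an element that belongs to none of the sets.

It finally returns a feasible visible set. It is *plain* if all $X_i$ remain feasible and the output is a prefix or a singleton. It is a *two-set* algorithm if it uses only $X_1$ and $X_2$.

The algorithm has factor $\alpha$ if its output $S$ satisfies $\mathsf{opt}\le\alpha f(S)$ for every instance and every valid $M$. EDL uses its first step only to obtain such an $M$ with $\gamma=19$. Its second step is a plain two-set algorithm.

## 4 The Proposed Adversary

We now construct an adversary that defines the objective while the algorithm runs. All uninserted cheap elements look alike, and their gain with respect to a set falls geometrically as the value of that set grows. Meanwhile, the inserted elements contain a subset worth about four times as much as any candidate. One expensive element supplies the fifth unit. If a two-set algorithm keeps room for this element, its other set must advance alone, and the hidden subset gains value much faster.

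### 4.1 Adversary description

The adversary takes an integer $s\ge3$ and a parameter $\rho\in\{0,\frac13,1\}$. It will force a ratio that tends to $4+\rho$ as $s\to\infty$. Put
$$q=1+\frac1s,\qquad \kappa=\frac{s-1}{s+1},\qquad \mu_j=s^{-3}q^{-j}\quad(j=0,1,\dots),\qquad \mu_\infty=0,$$
$$A=s^2,\qquad m=\lceil 4A/\mu_A\rceil,\qquad L=2+\log_q m,\qquad M=\kappa(4+\rho)A.$$
Then $\kappa\ge\frac12$ and
$$\mu_0+\sum_{j\ge0}\mu_j=\frac{s+2}{s^3}\le\frac1s,\qquad A<L=A+O(s\log s).\tag{1}$$
All constants in $O(\cdot)$ are absolute. The adversary has two steps.

**Step 1: Announce the instance.** The ground set contains a set $N$ of $\lceil20A/\mu_{5A}\rceil$ *light* elements of cost $1$, and $B=|N|$. If $\rho>0$, it also contains one element $r$ of cost $B-m>0$. Thus every subset of $N$ is feasible, and $r$ fits together with at most $m$ light elements. The algorithm receives the estimate $M$.

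**Step 2: Label the inserted elements.** Each light element $e$ has a label $\lambda(e)$, initially $\infty$, and a set $K(e)$, initially empty. When $e$ is inserted, it receives a finite label and becomes either *ordinary* or a *marker*. The set $K(e)$ then consists of certain earlier markers.

Let $\lambda(S)=\max_{e\in S}\lambda(e)$, with $\lambda(\emptyset)=0$. For a marker $z$, let $\delta(z)=\mu_{\lambda(z)-1}-\mu_{\lambda(z)}$. For $S\subseteq N$, define
$$F(S)=\mu_0-\mu_{\lambda(S)}+\sum_{e\in S}\Big(\mu_{\lambda(e)}-\sum_{z\in S\cap K(e)}\delta(z)\Big).\tag{2}$$
Queries are answered with the current function
$$f(S)=F(S\cap N)+\rho A\,|S\setminus N|.$$

In Algorithm 1 and Lemmas 1–4, the sets $X_i$ and their prefixes are taken with $r$ deleted. The *level* of $X_i$ is $p_i=\lambda(X_i)$. The *clock* $t$ is the least non-negative integer such that
$$\sum_i\big(1-q^{\,t-p_i}\big)_+\le1.\tag{3}$$
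We denote by $v_1\ge v_2\ge v_3$ the three largest values $F(X_i)$, where unused sets have value $0$.

**Algorithm 1: The adversary**

Set $T\leftarrow(1+\rho)M$. Whenever a light element $e$ is inserted into a set $X_i$, do the following.

1. $f^-\leftarrow f$.
2. If $p_i\ge t$ and $F(X_i)\ge p_i+1$ just before the insertion, make $e$ a marker with $\lambda(e)\leftarrow p_i+1$. Otherwise, make $e$ ordinary with $\lambda(e)\leftarrow t$.
3. Let $K(e)$ be the set of earlier markers with label greater than $\lambda(e)$. Update $F$, $f$, the levels and the clock.
4. If $\mathsf{opt}(f)\ge T$, **return** a convex combination of $f^-$ and $f$ whose optimal value is exactly $T$.
5. If $t>L$ for the first time, call this moment the *checkpoint* and set
$$u\leftarrow\min\{A,v_3\},\qquad U\leftarrow\max\{A,u+\rho A\},\qquad T\leftarrow\kappa(4+\rho)U.$$
If now $\mathsf{opt}(f)\ge T$, **return** $f$.

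The returned function $f^*$ is the final objective. It answers all later queries, and no more labels are assigned.

If the algorithm stops inserting light elements before a function is returned, the adversary continues by itself. It inserts the remaining light elements one at a time, each into a new auxiliary set. These elements are ordinary, and they do not move the clock.

### 4.2 Theoretical analysis

We use the following notation.

- For a labeled element $e\in X_i$, let $p(e)$ and $a(e)$ be the level and the $F$-value of $X_i$ just before $e$ is inserted.
- A labeled element is *steady* if its insertion does not raise the level of its set. By Line 2, a steady element is ordinary and satisfies $\lambda(e)\le p(e)$ and $a(e)<p(e)+1$.
- The *cell* $C(i,j)$ is the set of steady elements of $X_i$ with $j\le a(e)<j+1$. It is *complete* once $F(X_i)\ge j+1$.
- The *weight* of an ordinary element $e$ is $\mu_{\lambda(e)}$, and $W$ is the total weight of all ordinary elements.

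Lemmas 1–4 hold at every stage of the labeling. The first two show that the answers come from a valid objective.

**Lemma 1.** *The clock never decreases. If $P$ is a prefix and $t<j\le\lambda(P)$, then $P$ contains exactly one marker with label $j$.*

*Proof.* The sum in (3) is non-decreasing in each level, and levels never decrease. Hence the clock never decreases, and every ordinary element has label at most $t$. The first element of $P$ with label at least $j$ is therefore a marker. A marker raises the level by exactly one, so its label is $j$. Later markers of the same set have larger labels. ∎

**Lemma 2.** *The following hold.*

*a) $F$ is normalized, non-negative and submodular. The value of any set of ordinary elements is at least its weight.*

*b) If $e$ is unlabeled and $P$ is a prefix, then $F(e|P)=\mu_{\lambda(P)}$. Labeling $e$ preserves the value of every set that was visible before its insertion.*

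*Proof.* a) Clearly $F(\emptyset)=0$. The term $\mu_0-\mu_{\lambda(S)}$ is the maximum of the non-negative numbers $\mu_0-\mu_{\lambda(e)}$ over $e\in S$, so it is non-negative and submodular. The rest of (2) is a modular function minus non-negative penalties on pairs, which is also submodular.

Suppose $e$ receives the label $l$. At that moment $l\ge t$. By Lemma 1, the markers of $X_i$ in $K(e)$ have labels $l+1,\dots,p_i$, once each. Using the levels just before the insertion, (3) gives
$$\sum_{z\in K(e)}\delta(z)=\sum_i(\mu_l-\mu_{p_i})_+=\mu_l\sum_i\big(1-q^{\,l-p_i}\big)_+\le\mu_l .$$
Thus every summand in (2) is non-negative. A set of ordinary elements pays no penalty, which proves the last claim.

b) While $\lambda(e)=\infty$, the formula follows directly from (2). Labeling $e$ does not affect sets that avoid $e$. It remains to check that $F(e|P)$ is unchanged for each existing prefix $P$.

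Let $l\ge t$ be the new label and let $p=\lambda(P)$. Note that $e\notin K(e')$ for all $e'\in P$. If $l\ge p$, then $P\cap K(e)=\emptyset$ and
$$F(e|P)=(\mu_p-\mu_l)+\mu_l=\mu_p.$$
If $l<p$, Lemma 1 gives
$$F(e|P)=\mu_l-\sum_{j=l+1}^{p}(\mu_{j-1}-\mu_j)=\mu_p.\qquad∎$$

In particular, a labeled element $e$ adds the *gain* $\mu_{p(e)}\in(0,\mu_0]$ to its set, and a complete cell never changes. Since all subsets of $N$ are feasible, we also have $W\le\mathsf{opt}(f)$. We next bound the values of the candidate sets.

**Lemma 3.** *The following hold.*

*a) Every $e\in C(i,j)$ has $p(e)\ge j$. The total gain of a complete cell is at least $1-1/s$.*

*b) If $X_i\neq\emptyset$, then $F(X_i)\le2+\log_q|X_i|$.*

*c) $v_1\le t+3+\log_q(1+2W)$.*

*Proof.* a) The first claim follows from $j\le a(e)<p(e)+1$. Suppose $F(X_i)\ge j+1$. Every gain is at most $\mu_0$, so the elements of $X_i$ with $j\le a(e)<j+1$ have total gain at least $1-\mu_0$. The non-steady elements of $X_i$ have distinct values $p(e)$, so their total gain is at most $\sum_{k\ge0}\mu_k$. Now apply (1).

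b) We may assume $F(X_i)\ge1$. Let $j=\lfloor F(X_i)\rfloor-1$. By a), the cell $C(i,j)$ has at least $(1-1/s)/\mu_j\ge q^j$ elements. The claim follows from $F(X_i)<j+2$.

c) We always have $F(X_i)<p_i+1+\mu_0$. Indeed, this holds initially and after a steady insertion. Any other insertion raises the level by at least $1$ and the value by at most $\mu_0$. This proves the bound for sets with $p_i\le t$.

If $p_i>t$, then $X_i$ contains a marker with label $p_i$, so $C(i,p_i-1)$ is complete. Each element of this cell has gain at most $\mu_{p_i-1}$ and weight at least $\mu_t$. Hence $W\ge\frac12q^{\,p_i-1-t}$, and so $p_i\le t+1+\log_q(2W)$. ∎

The next lemma is the core of the analysis. Each tick of the clock accounts for about four units of weight, however the algorithm distributes the elements.

**Lemma 4.** *We have $v_2\ge t$ and*
$$W\ \ge\ \kappa\Big(4t+\tfrac12\min\{t,\lfloor v_3\rfloor\}\Big).$$

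*Proof.* Consider a complete cell $C(i,j)$ with largest label $l$, and put $d=(j-l)_+$. The weight of each of its elements is $q^{\,p(e)-\lambda(e)}\ge q^d$ times its gain. By Lemma 3a), the cell has weight at least $(1-1/s)q^d$.

We let this cell distribute $q^d$ units of credit among the integers. It gives $1$ to $j$, and it gives $q^k-q^{k-1}$ to $j-k$ for $k=1,\dots,d$. Cells are disjoint, so $W$ is at least $1-1/s$ times the total credit.

Fix $\tau\in\{0,\dots,t-1\}$ and consider the moment when the clock first exceeds $\tau$. All ordinary elements present at that moment have labels at most $\tau$. Let $J$ index the sets whose level then exceeds $\tau$, and write these levels as $\tau+h_i$. Since (3) fails for $\tau$,
$$\sum_{i\in J}q^{-h_i}<|J|-1.$$
Therefore $|J|\ge2$, and the Cauchy–Schwarz inequality gives
$$\sum_{i\in J}q^{h_i}\ \ge\ \frac{|J|^2}{|J|-1}.\tag{4}$$

For $i\in J$, the level $\tau+h_i$ is the label of a marker. Hence $F(X_i)\ge\tau+h_i$ at that moment. Taking $\tau=t-1$ proves $v_2\ge t$, which is trivial for $t=0$.

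It also follows that, for $0\le k<h_i$, the cell $C(i,\tau+k)$ is already complete. Its labels are at most $\tau$, so it has $d\ge k$. These cells give $\tau$ the credit
$$1+\sum_{k=1}^{h_i-1}(q^k-q^{k-1})=q^{h_i-1}.$$
By (4), $\tau$ receives at least $4/q$ in total.

Suppose in addition that $\tau<\lfloor v_3\rfloor$. We show that $\tau$ receives at least $9/(2q)$.

**Case 1.** If $|J|\ge3$, this follows from (4).

**Case 2.** If $|J|=2$, some $i\notin J$ currently has $F(X_i)\ge\tau+1$. The cell $C(i,\tau)$ gives $\tau$ one more unit.

Summing over $\tau$ and using $(1-1/s)/q=\kappa$ completes the proof. ∎

We now turn to the final objective. The *last state* is the state just before the current insertion if Algorithm 1 returns in Line 4. It is the state at the checkpoint if Algorithm 1 returns in Line 5. Let $x_i$ be the value of $F(X_i\cap N)$ in the last state.

**Lemma 5.** *The adversary returns a normalized, non-negative submodular function $f^*$ with the following properties.*

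*a) $f^*$ agrees with all answers, and $M\le T\le\mathsf{opt}(f^*)\le(1+\rho)M$ for the final value of $T$.*

*b) Up to and including the last state, $W<(1+\rho)M$ and $v_1\le t+O(s\log s)$.*

*c) Let $S$ be a prefix of the algorithm's final set $X_i$, together with at most one more element. Then $f^*(S)\le x_i+1+\rho A|S\setminus N|$.*

*Proof.* Since $A\le U\le(1+\rho)A$, we always have $M\le T\le(1+\rho)M\le10A$. Initially $\mathsf{opt}(f)\le\mu_0+\rho A<M$. Hence $\mathsf{opt}(f^-)<T$ whenever Line 4 is reached. The optimal value is continuous along the segment from $f^-$ to $f$, so the combination required in Line 4 exists.

In the initial state and in every state that passes Line 4 without returning,
$$W\le\mathsf{opt}(f)<(1+\rho)M\le10A.$$
Together with Lemma 3c), this proves b).

In these states, Lemma 4 gives $t\le5A$, so there are fewer than $10A/\mu_{5A}$ ordinary elements. A marker with label $j+1$ in $X_i$ determines the complete, and hence non-empty, cell $C(i,j)$. Different markers determine different cells, so there are no more markers than ordinary elements. Thus fewer than $|N|$ elements are labeled in any such state, and the adversary must return.

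Lemma 2a) shows that $f^*$ is normalized, non-negative and submodular. A visible set stays visible, so by Lemma 2b) both $f^-$ and $f$ agree with all earlier answers. The same is then true of $f^*$. After Line 4 its optimal value is $T$. After Line 5 it lies between the new and the old value of $T$. This proves a).

For c), write $S\cap N=P\cup R$. Here $P$ is a prefix of $X_i\cap N$ in the last state, and all but at most one element of $R$ are unlabeled in that state. Consider either function used to form $f^*$. For this function, all but at most two elements of $R$ have label $\infty$. By (2), a set of elements with label $\infty$ has value at most $\mu_0$, and every light singleton has value $\mu_0$. Subadditivity bounds the value of $S\cap N$ by $x_i+3\mu_0\le x_i+1$. ∎

The algorithm is deterministic, so its run against the adversary is exactly its run on the fixed objective $f^*$ with estimate $M$. This estimate is valid whenever $\gamma\ge1+\rho$. It remains to account for the element $r$.

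**Lemma 6.** *Let $\rho>0$, and suppose the checkpoint occurs against a plain algorithm.*

*a) At the checkpoint, $\mathsf{opt}(f)\ge M$ and $v_1\le A+O(s\log s)$.*

*b) If $r$ is ever inserted into $X_i$, then $x_i\le u+O(s\log s)$.*

*Proof.* a) Consider the moment when the clock first becomes at least $A$. By (1), this is no later than the checkpoint. All ordinary elements then have weight at least $\mu_A$, and $W\ge4\kappa A$ by Lemma 4. Take all of them if there are at most $m$, and any $m$ of them otherwise. The chosen set has weight at least $4\kappa A$ and fits together with $r$. Its value does not change later. Hence $\mathsf{opt}(f)\ge4\kappa A+\rho A\ge M$ at the checkpoint.

Just before the insertion that causes the checkpoint, $t\le L$. The bound on $v_1$ follows from Lemma 5b) and (1), since this insertion adds at most $\mu_0$.

b) The set $X_i$ stays feasible, so it never has more than $m$ light elements. By Lemma 3b), its $F$-value at the checkpoint is at most $L$. On the other hand, $v_2\ge t>L$ by Lemma 4. So this value is at most $v_3$, and $v_3\le u+O(s\log s)$ by a).

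The first labeled insertion into $X_i$ after the checkpoint gains at most $\mu_0$ and leaves its level above $L$. Each later one gains at most $\mu_0q^{-L}\le\mu_0/m$. The total increase up to the last state is therefore at most $2\mu_0$. ∎

Combining Lemmas 4, 5 and 6, we obtain the main result.

**Theorem 1.** *Consider a plain disjoint-set algorithm with a $\gamma$-estimate and factor $\alpha$ for SMK.*

*a) If it uses two sets and $\gamma\ge2$, then $\alpha\ge5$.*

*b) If it uses any number of sets and $\gamma\ge4/3$, then $\alpha\ge13/3$.*

*Both bounds hold on instances in which all elements but one have unit cost.*

*Proof.* Run the adversary with $\rho=1$ for a) and $\rho=\frac13$ for b). Let $S$ be the output. We find a number $H\ge A$ such that
$$\mathsf{opt}(f^*)\ge\kappa(4+\rho)H\qquad\text{and}\qquad f^*(S)\le H+O(s\log s).\tag{5}$$
Since $A=s^2$ and $\kappa\to1$, letting $s\to\infty$ then gives $\alpha\ge4+\rho$. Every singleton has value at most $A$, so in bounding $f^*(S)$ we may assume that $S$ is a prefix.

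**Case 1.** The checkpoint does not occur. Take $H=(1+\rho)A$. Then $\mathsf{opt}(f^*)=(1+\rho)M=\kappa(4+\rho)H$. In the last state $t\le L$, so (5) follows from Lemma 5b), Lemma 5c) and (1).

**Case 2.** The checkpoint occurs. Take $H=U$. The first inequality of (5) is Lemma 5a). If $r\in S$, Lemmas 5c) and 6b) give
$$f^*(S)\le u+\rho A+O(s\log s)\le U+O(s\log s).$$
If $r\notin S$, it suffices by Lemma 5c) to show that $v_1\le U+O(s\log s)$ in the last state. There are two sub-cases.

**Case 2.1.** The adversary returns at the checkpoint. The bound is then Lemma 6a).

**Case 2.2.** The adversary continues. By Lemma 6a), the new value of $T$ exceeds $M$. Thus $U=u+\rho A>A$, and in particular $u>0$.

This cannot happen in a). The auxiliary insertions do not move the clock, so at most two sets are non-empty at the checkpoint, and $u=0$.

In b), we have $u>2A/3$, and hence $U=u+A/3<3u/2$. In the last state, $W<T=\frac{13}{3}\kappa U$, $t>L>u$ and $v_3\ge u$. Lemma 4 gives
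$$4t+\frac{u-1}{2}\ \le\ \frac W\kappa\ <\ 4U+\frac U3\ <\ 4U+\frac u2 .$$
Therefore $t<U+1$, and Lemma 5b) gives the required bound. ∎

Without the element $r$, the same adversary handles algorithms that are not plain.

**Theorem 2.** *For every $\gamma\ge1$, every disjoint-set algorithm with a $\gamma$-estimate has factor at least $4$, with any number of sets. This holds even for unit costs, $B=n$ and $M=\mathsf{opt}$.*

*Proof.* Take $\rho=0$. By Lemma 5, $\mathsf{opt}(f^*)=M=4\kappa A$, and $W<4\kappa A$ in the last state. Lemma 4 gives $t<A$ in that state. By Lemma 5b) and c), every set visible to the algorithm has value at most $A+O(s\log s)$. Let $s\to\infty$. ∎

Twin Greedy [9] is a plain two-set algorithm with factor $4$ for unit costs, so Theorem 2 is tight on such instances.

### 4.3 Tightness of the factor 5

The upper bound matching Theorem 1a) is due to Pham [13], with one correction. The analysis in [13] bounds the value of a single optimal element by the value of the output, but the pseudo-code compares only $X$ and $Y$. The best singleton must also be a candidate.

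To see this, take $V=\{a,b,r\}$, $c(a)=c(b)=\xi$, $c(r)=B=1$, and
$$f(S)=\sqrt\xi\,\min\{1,|S\cap\{a,b\}|\}+|S\cap\{r\}|.$$
For small $\xi$, the first threshold of EDL lies strictly between $1$ and $1/\sqrt\xi$. Then $a$ and $b$ enter different sets, and $r$ fits into neither. The output has value $\sqrt\xi$, while $\mathsf{opt}=1$.

For completeness, we give a short version of the analysis of [13] for the corrected algorithm. Assume $M>0$ and let $0<\eta\le\frac1{10}$. The algorithm uses thresholds $\theta_i=\theta_0(1-\eta)^i$ for $i=0,\dots,I$, where
$$\theta_0\ge2\gamma M/B,\qquad\theta_I\le\eta M/B.$$
In pass $i$, it scans each uninserted element $e$. Among the sets $Z\in\{X,Y\}$ with $c(Z\cup\{e\})\le B$ and $f(e|Z)\ge\theta_ic(e)$, if any, it inserts $e$ into one with the largest gain. It returns the best of $X$, $Y$ and the singletons.

The thresholds of EDL have this form with $\gamma=19$ and $\eta=\epsilon/14$. In general, $O(n\log(\gamma/\eta)/\eta)$ queries suffice.

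**Proposition 1 (after [13]).** *This plain two-set algorithm has factor $5+O(\eta)$.*

*Proof.* Let $S$ be the output and $O$ an optimal solution. Let $r$ be an element of $O$ of largest cost, and put $O'=O\setminus\{r\}$ and $\beta=\max\{c(r),B-c(r)\}\ge B/2$. Then $c(O')\le\beta$, and each element of $O'$ fits into every set of cost at most $\beta$. Let $g(e)>0$ be the gain of $e$ at its insertion, extended additively to sets.

Let $P$ be the shortest prefix of $X$ with $c(P)>\beta$, and consider the moment when it is completed. If there is no such prefix, let $P=X$ and consider the end of the run. An element $o\in O'$ inserted into $Y$ before this moment also fitted into $X$. By the selection rule and submodularity, $f(o|P)\le g(o)$. Let $R$ be the set of elements of $O'$ still uninserted at this moment.

**Case 1.** If $c(P)\le\beta$, all elements of $R$ failed the last threshold. Hence $\sum_{o\in R}f(o|P)\le\eta M$.

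**Case 2.** If $c(P)>\beta$ and $P$ is completed in pass $0$, then $f(S)\ge\theta_0\beta\ge\mathsf{opt}$, and we are done.

**Case 3.** If $c(P)>\beta$ and $P$ is completed in pass $i\ge1$, all elements of $R$ failed the threshold $\theta_{i-1}$. Since $c(R)\le c(O'\setminus P)\le c(P\setminus O')$,
$$\sum_{o\in R}f(o|P)\le\theta_{i-1}\,c(P\setminus O')\le\frac{g(P\setminus O')}{1-\eta}.$$

In Cases 1 and 3, submodularity gives
$$f(O'\cup P)\le f(X)+g(O'\cap Y)+\frac{g(X\setminus O')}{1-\eta}+\eta M.$$
Unless we are already done, the symmetric bound holds for a prefix $Q$ of $Y$. As $P\cap Q=\emptyset$, we have $f(O')\le f(O'\cup P)+f(O'\cup Q)$. Therefore
$$\mathsf{opt}\le f(\{r\})+f(O')\le\Big(3+\frac2{1-\eta}\Big)f(S)+2\eta\,\mathsf{opt}.\qquad∎$$

## 5 Conclusions

We have shown that the infimum of the factors of plain two-set algorithms for SMK is exactly $5$, for every fixed estimate quality $\gamma\ge2$. Additional disjoint sets cannot bring a plain algorithm below $13/3$. Augmentation by one element cannot bring any disjoint-set algorithm below $4$.

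Two questions remain open. Where between $13/3$ and $5$ is the best factor of plain algorithms with three or more sets? Can a disjoint-set algorithm with augmentation attain $4+\epsilon$ for general costs, without the restarts used in [12, 16]?
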